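\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\spt}{spt}

\title{Optimal anisotropies in the plane are crystalline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the norms that minimize the first Dirichlet eigenvalue of the anisotropic $p$-Laplacian on a fixed bounded open set $\Omega$, when the volume of their unit ball is prescribed. We prove that in the plane, for every $\Omega$ and every $1<p<\infty$, the unit ball of every optimal norm is a polygon. If $\Omega$ is convex, the number of sides is bounded in terms of $p$ alone. The same holds for the norms that maximize the torsional rigidity. For the Cheeger constant, the boundary of an optimal Wulff shape consists, up to a set of zero length, of at most countably many segments. In every dimension and for all these functionals, optimal norms exist and their Wulff shapes have zero Gauss curvature almost everywhere.
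\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge2$, be a non-empty bounded open set, and let $\K_N$ be the class of origin-symmetric compact convex sets with non-empty interior. Each $K\in\K_N$ determines the norm $H_K(\xi):=\max_{x\in K}x\cdot\xi$, whose unit ball is the polar body $K^\circ$. We call $K$ the \emph{anisotropy}, or the \emph{Wulff shape}. For $1<p<\infty$ and $1\le q\le p$ we set
\begin{equation}\label{eq:lambda}
\lambda^K(\Omega):=\min\Big\{\int_\Omega H_K(\nabla u)^p\de x\;:\;u\in W^{1,p}_0(\Omega),\ \|u\|_{q}=1\Big\}.
\end{equation}
For $q=p$ this is the first eigenvalue of the anisotropic $p$-Laplacian, and for $q=1$ it is a negative power of the anisotropic torsional rigidity. For $p=q=1$ we let $\lambda^K(\Omega)$ be the \emph{$K$-Cheeger constant}
\[
h_K(\Omega):=\min_{E\subset\Omega,\ |E|>0}\frac{\per_K(E)}{|E|},\qquad \per_K(E):=\int_{\partial^*E}H_K(\nu_E)\de\calH^{N-1}.
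\]

Parini and Saracco~\cite{PS} proposed to keep $\Omega$ fixed and to look for the best anisotropy. If one prescribes $|K|$, nothing can be said in general about its shape: by convex symmetrization~\cite{AFTL}, any $K\in\K_N$ is optimal when $\Omega$ is its interior. They therefore prescribed the volume of the unit ball, which amounts to minimizing the scale-invariant functional
\begin{equation}\label{eq:J}
\J_\Omega[K]:=\lambda^K(\Omega)\,|K^\circ|^{p/N},\qquad K\in\K_N .
\end{equation}
This is the product of $\lambda^K(\Omega)|K|^{-p/N}$, which favors bodies resembling $\Omega$, and of a power of the Mahler volume $|K||K^\circ|$. In the plane the latter is smallest for parallelograms~\cite{Mah}. A proof that Hanner polytopes minimize it in all dimensions has been announced in~\cite{OAI}. These inequalities identify the minimizer of~\eqref{eq:J} only when $\Omega$ is itself such a polytope, and our theorems do not use them.

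For $p=1$ and $\Omega$ planar and convex, it is shown in~\cite{PS} that a minimizer exists, and that for the disk the square does better than the other regular polygons and than the disk itself. Existence in higher dimension and the analysis of the eigenvalue and of the torsion were left there as open problems. Optimization with respect to the norm has since been studied under the constraint $\max_{\Sph^{N-1}}H=1$, see~\cite{FM,HFM,BF}. With that constraint the extremal eigenvalues are given by the Euclidean norm and by seminorms of rank one.

In the present paper we show that the preference for polygons observed in~\cite{PS} on the disk is a general phenomenon. No regularity, convexity or topological assumption is made on $\Omega$ unless stated.
\begin{itemize}
\item If $N=2$ and $p>1$, \emph{every minimizer of $\J_\Omega$ is a polygon}. For convex $\Omega$, the number of sides is bounded independently of $\Omega$ (Theorem~\ref{thm:polygon}).
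\item If $N\ge2$ and $p\ge1$, minimizers exist, and their Gauss curvature vanishes almost everywhere (Proposition~\ref{prop:existence} and Theorem~\ref{thm:flat}). In particular, there is no domain for which a Euclidean norm is optimal.
\item If $N=2$ and $p=1$, the boundary of every minimizer is, up to a set of zero length, a union of at most countably many segments (Theorem~\ref{thm:cheeger}).
\end{itemize}

The principle that concavity under localized perturbations forces optimal convex sets to be polygons is due to Lamboley and Novruzi~\cite{LN}, following Lachand-Robert and Peletier~\cite{LP}; see also~\cite{LNP}. Vanishing of the curvature for minimizers of the Mahler volume was proved by Reisner, Sch\"utt and Werner~\cite{RSW} and by Harrell, Henrot and Lamboley~\cite{HHL}. We take our perturbations of $K$ from these works. The new difficulty is that here the unknown body is the coefficient of the equation. For fixed $u$, the energy in~\eqref{eq:lambda} and the volume $|K^\circ|$ are both \emph{convex} in $H_K$, and the gain has to come from the response of $u$. This response must be estimated for an operator on whose smoothness and ellipticity there is no information. In the plane we do so by writing the second variation as an integral along the curves where $\nabla u$ has a fixed direction. These integrals are then bounded by topological arguments, which do not see the ellipticity constants.

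Section~\ref{sec:prelim} contains these tools, and the theorems are proved in Section~\ref{sec:results}. In Section~\ref{sec:examples} we show that the number of sides cannot be bounded independently of $p$.

\section{Preliminary results}\label{sec:prelim}

We write $H=H_K$ and $\lambda=\lambda^K(\Omega)$, and we denote by $C$ and $k$ large and small positive constants. Since $\lambda^K$ is monotone and homogeneous in $K$, the functional $\J_\Omega$ is continuous on $\K_N$ for the Hausdorff distance. For a planar convex body $K$, we let $S_K$ be the image of arc length on $\partial K$ under the Gauss map. If $h(\alpha)=H_K(\cos\alpha,\sin\alpha)$, then $S_K=h''+h$, and $K$ is a polygon exactly when $\spt S_K$ is finite. We refer to~\cite{Sch} for convex geometry. Throughout this section $p>1$.

\subsection{Ground states and contact points}

A \emph{ground state} is a non-negative minimizer $u$ of~\eqref{eq:lambda}, extended by zero. De Giorgi's theory~\cite[Ch.~7]{Giu} uses only the growth of the integrand. It shows that $u$ is bounded, and locally H\"older continuous in $\Omega$. The bounds are uniform as long as $K$ stays in a compact subset of $\K_N$, and $\lambda$ and the diameter of $\Omega$ stay bounded.

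Let $A:=p\lambda\|u\|_\infty^{q-1}$. If $w\in W^{1,p}_0(\Omega)$ and $0\le w\le u$, minimality and the convexity of $\|\cdot\|_q^p$ give
\begin{equation}\label{eq:sub}
\int H(\nabla u)^p-\int H(\nabla u-\nabla w)^p\le\lambda\big(1-\|u-w\|_q^p\big)\le A\int w .
\end{equation}
This applies to $w=\zeta(u-t)_+$ for any cutoff $\zeta$ and any $t\ge0$. Hence De Giorgi's estimate
\begin{equation}\label{eq:DG}
\sup_{B_{r/2}(x)}u\le C\Big(r^{-N}\int_{B_r(x)}u^p\Big)^{1/p}+Cr,\qquad r\le1,
\end{equation}
holds at every $x\in\R^N$, including points of $\partial\Omega$.

Let $\bar u$ be the upper semicontinuous envelope of $u$ on $\overline\Omega$, and define the convex Lipschitz function
\[
\varphi(\xi):=\max_{x\in\overline\Omega}\big(\bar u(x)-x\cdot\xi\big).
\]
Fix $y$ with $H(y)=1$, and for $c>0$ let $\ell_c(x):=\varphi(cy)+c\,x\cdot y$. The points of $\overline\Omega$ where $\bar u=\ell_c$ are the \emph{contact points of slope $c$}.

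\begin{lem}\label{lem:contact}
There is $c_1>0$ such that $\ell_c\ge\frac12\sup u$ on $\overline\Omega$ for $0<c<c_1$, and the following hold.
\begin{enumerate}
\item If $x,x'$ are contact points of slopes $0<c<c'<c_1$, then $(x-x')\cdot y\ge({c'}^{p-1}-c^{p-1})/A$.
\item If $N=2$, there is $c_0\in(0,c_1)$ such that all contact points of slope $c_0$ lie in $\Omega$, and on one line.
\end{enumerate}
\end{lem}

\begin{proof}
The first assertion holds because $\ell_c\to\sup u$ uniformly on $\overline\Omega$ as $c\to0$.

(1) Regard $\ell_c,\ell_{c'}$ as functions of $s=x\cdot y$. Round off the corner of their minimum to obtain a concave $C^1$ function $\ell$, equal to $\ell_{c'}$ for $s\le s_1$ and to $\ell_c$ for $s\ge s_2$, with $-((\ell')^{p-1})'=A$ in between. Then $s_2-s_1=({c'}^{p-1}-c^{p-1})/A$, and $\ell>0$ on $\overline\Omega$ if $c_1$ is small. The function $w=(u-\ell)_+$ on $\Omega$ vanishes outside the slab $\{s_1<s<s_2\}$. If $z$ is a subgradient of $H$ at $y$, then $z\cdot y=1$, and by convexity the left-hand side of~\eqref{eq:sub} is at least
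\[
p\int(\ell')^{p-1}z\cdot\nabla w=pA\int w .
\]
Hence $w=0$, that is, $\bar u\le\ell$. It follows that $x'\cdot y\le s_1$ and $x\cdot y\ge s_2$.

(2) For a.e.\ $c$ the convex function $c\mapsto\varphi(cy)$ has a derivative $-s(c)$, and then all contact points of slope $c$ satisfy $x\cdot y=s(c)$. By (1), $c^{p-1}$ is a Lipschitz function of $s(c)$, so the values $s(c)$ do not form a null set.

Since $u\in W^{1,p}_0(\Omega)$, we have $r^{-2}\int_{B_r(x)}u^p\to0$ at all $x\notin\Omega$ outside a set of zero $p$-capacity, and such a set is $\calH^1$-null; see \cite[Thm.~4.5]{HKM} and \cite[Ch.~4]{EG}. By~\eqref{eq:DG}, the set $\{x\in\partial\Omega:\bar u(x)>0\}$ is $\calH^1$-null. So some line $\{x\cdot y=s(c_0)\}$ misses it. As $\bar u>0$ at contact points, the claim follows.
\end{proof}

\subsection{Isoclines}

Let $N=2$. We call $K$ \emph{smooth} if $h\in C^\infty$ and $h''+h>0$. In this case a ground state solves
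\begin{equation}\label{eq:pde}
-\operatorname{div}\big(H(\nabla u)^{p-1}\nabla H(\nabla u)\big)=f(u),\qquad f(t):=\lambda t^{q-1},
\end{equation}
in any open set $U\subset\Omega$ where it is positive. It is of class $C^1$ in $U$ by~\cite{Tol}, and of class $C^\infty$ where $\nabla u\ne0$. We put $F(t):=\lambda t^q/q$.

Let $\xi^\perp$ be the counterclockwise rotation of $\xi$ by a right angle. Parametrize $\partial K^\circ$ by $y(\vartheta)$ with $\det(y,y')=1$, and let $z=\nabla H(y)\in\partial K$. Then
\begin{equation}\label{eq:kappa}
z\cdot y=1,\qquad y'=z^\perp,\qquad z'=\kappa\,y^\perp,\qquad\kappa>0,\qquad\int\kappa\de\vartheta=2|K|,
\end{equation}
where the third identity defines $\kappa$. The last one is the only quantitative information on $\kappa$ that we shall use.

On $U\cap\{\nabla u\ne0\}$ write $\nabla u=\rho\,y(\theta)$ with $\rho>0$, and set
\[
X:=z(\theta)\cdot\nabla,\quad T:=y(\theta)^\perp\cdot\nabla,\quad s:=x\cdot y(\theta),\quad\sigma:=x\cdot y'(\theta),\quad P:=\tfrac{p-1}{p}\rho^p+F(u).
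\]
Directly from the definitions,
\begin{equation}\label{eq:us}
Xu=\rho,\qquad Tu=0,\qquad Xs=1+\sigma X\theta,\qquad Ts=\sigma T\theta .
\end{equation}
The symmetry of $D^2u$ reads $T\rho=\rho X\theta$, and~\eqref{eq:pde} reads $(p-1)\rho^{p-2}X\rho+\kappa\rho^{p-1}T\theta+f(u)=0$. Therefore
\begin{equation}\label{eq:CR}
TP=(p-1)\rho^pX\theta,\qquad XP=-\kappa\rho^pT\theta .
\end{equation}
Here $P$ is Payne's $P$-function~\cite{Spe}, and~\eqref{eq:CR} is the analogue of the Cauchy--Riemann relations between the modulus and the argument of a harmonic gradient.

For a function $v$ let $Q(v):=(p-1)(Xv)^2+\kappa(Tv)^2$. Then $D^2(H^p)(\nabla u)[\nabla v,\nabla v]=p\rho^{p-2}Q(v)$. Since $\det(\nabla v_1,\nabla v_2)=Xv_1Tv_2-Tv_1Xv_2$, we get from~\eqref{eq:CR}
\begin{equation}\label{eq:j}
j:=\det(\nabla\theta,\nabla P)=\rho^pQ(\theta)\ge0,\qquad Q(P)=(p-1)\kappa\rho^pj .
\end{equation}

For a regular value $\vartheta$ of $\theta$, the \emph{isocline} $\gamma_\vartheta:=\{x\in U:\nabla u\ne0,\ \theta=\vartheta\}$ is a smooth one-dimensional manifold. We orient it by $(\nabla\theta)^\perp$. Along it $\mathrm du=\rho\de s$ and $\mathrm dP\ge0$. By Sard's theorem and the coarea formula,
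\begin{equation}\label{eq:coarea}
\int b\,j\de x=\int\!\de\vartheta\int_{\gamma_\vartheta}b\de P,\qquad
\int b\,T\theta\de x=-\int\!\de\vartheta\int_{\gamma_\vartheta}b\de s
\end{equation}
for bounded Borel functions $b$ with compact support in $U\cap\{\nabla u\ne0\}$. All line integrals are oriented; in particular $\mathrm ds$ has no fixed sign.

Integrals along $\gamma_\vartheta$ count the turns of certain curves. Fix $y=y(\vartheta)$, and let $v=G(u)-x\cdot y$ with $G$ smooth and $G'>0$. The set where $\nabla v$ is a positive multiple of $y$ is $\Gamma:=\gamma_\vartheta\cap\{G'(u)\rho>1\}$. The function $v$ is smooth near its critical points, so Sard's theorem applies. Thus for a.e.\ $t$ the set $\{v=t\}$ is an embedded $C^1$ curve transversal to $\Gamma$, and
\begin{equation}\label{eq:count}
\int_\Gamma b\de v=\int_\R\Big(\sum_{x\in\Gamma,\ v(x)=t}\pm\, b(x)\Big)\de t .
\end{equation}
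The sign is that of $-\rho T\theta=-D^2u[y^\perp,y^\perp]$, which is the sign of the curvature of $\partial\{v>t\}$. So the sum runs, with orientation, over the passages of the inner normal of $\{v>t\}$ through the direction $y$. Hopf's Umlaufsatz gives two facts.
\begin{itemize}
\item[(U1)] On a closed component of $\{v=t\}$ with $v>t$ just inside it, the signs add up to $1$.
\item[(U2)] On an arc of $\{v=t\}$ that lies in a rectangle and meets its boundary only at the two endpoints, transversally, the sum of the signs is bounded in modulus by an absolute constant.
\end{itemize}
For (U2), close the arc along the boundary of the rectangle. This gives a Jordan curve with at most six corners, so the net turning of the arc is bounded.

\subsection{A uniform bound along isoclines}

Let $U\subset\R^2$ be bounded and open. A family of smooth functions $B(x,r,\rho)$ on $U\times(0,\infty)^2$ is \emph{admissible} if it is locally bounded in $C^4$ and there are a compact set $U'\subset U$ and $0<\rho_0<\rho_1$ such that, for all its members,
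\[
B=0\ \text{ if $x\notin U'$ or $\rho\le\rho_0$},\qquad \partial_\rho^2B=0\ \text{ if $\rho\ge\rho_1$}.
\]

\begin{lem}\label{lem:bound}
Let $K_n$ be smooth and converge in $\K_2$. Let $u_n\in C^1(U)$ be positive solutions of~\eqref{eq:pde} for $K_n$, with bounded $\lambda_n$. Assume that they are bounded in $W^{1,1}(U)$ and converge uniformly to a positive function. Given an admissible family, there is $C$ such that
\[
\Big|\int_{\gamma_\vartheta}B(x,u_n,\rho)\de s\Big|\le C
\]
for all large $n$, all isoclines $\gamma_\vartheta$ of $u_n$, and all $B$ in the family.
\end{lem}

\begin{proof}
We drop the index $n$ and let $p'=p/(p-1)$. By a partition of unity and the uniform convergence, we may assume the following. The functions $B$ vanish for $(x,r)$ outside a fixed compact subset of $R\times J$, where $R\Subset U$ is an open square and $J\Subset(0,\infty)$ is an open interval. Moreover $u(\overline R)\subset J$ and $p'\operatorname{osc}_JF\le\rho_0^p/2$.

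For $a$ between $\rho_0^p/p'+\inf_JF$ and $\rho_1^p/p'+\sup_JF$, and $r\in J$, set
\[
c_a(r):=\big[p'(a-F(r))\big]^{1/p}\ge\rho_0/2,\qquad G_a':=1/c_a,\qquad v_a:=G_a(u)-x\cdot y(\vartheta).
\]
In Taylor's formula $B(x,r,\rho)=\int\partial_\rho^2B(x,r,c)(\rho-c)_+\de c$ substitute $c=c_a(r)$. Since $(\rho-c_a(u))\de s=c_a(u)\de v_a$ along $\gamma_\vartheta$, we obtain
\begin{equation}\label{eq:taylor}
\int_{\gamma_\vartheta}B\de s=\int\!\de a\int_{\Gamma_a}b_a(x,u)\de v_a,\qquad b_a(x,r):=c_a(r)^{2-p}\,\partial_\rho^2B(x,r,c_a(r)),
\end{equation}
where $\Gamma_a$ is the set $\Gamma$ associated with $v_a$.

We claim that a regular level set of $v_a$ in $R$ contains no closed curve. Otherwise $v_a$ would attain inside the curve a maximum or a minimum $t'$ different from its value on the curve. At a point where $t'$ is attained, $\nabla u\ne0$ and $u$ touches from one side the function $G_a^{-1}(t'+x\cdot y)$, which is a one-dimensional solution of~\eqref{eq:pde}. Near that point the equation is smooth and uniformly elliptic, so the two solutions coincide there by the strong maximum principle. Hence $\{v_a=t'\}$ is open and closed in the interior of the curve, which is absurd.

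Fix a level $t$ as in~\eqref{eq:count}. On $\{v_a=t\}$ the weight $b_a(x,u)$ coincides with
\[
\zeta(x):=b_a\big(x,G_a^{-1}(t+x\cdot y)\big).
\]
Extended by zero, $\zeta$ is uniformly bounded in $C^2$ and supported in a fixed compact subset of $R$. Take the axes parallel to the sides of $R$. For every $\xi'$ in a fixed small square near the upper right corner of $R$,
\[
\zeta=\int\partial_1\partial_2\zeta(\xi)\,\mathbf 1_{(\xi_1,\xi_1')\times(\xi_2,\xi_2')}\de\xi .
\]
For a.e.\ $(\xi,\xi')$, the claim and (U2) bound the sum of the signs in this rectangle by a constant times the number of points of $\{v_a=t\}$ on its boundary. Integrating in $\xi$ and averaging in $\xi'$, we find
\[
\Big|\sum_{x\in\Gamma_a,\ v_a(x)=t}\pm\,\zeta(x)\Big|\le C\,\calH^1\big(\{v_a=t\}\cap R\big).
\]
By~\eqref{eq:count} and the coarea formula, the inner integral in~\eqref{eq:taylor} is at most $C\int_R|\nabla v_a|\le C$ in modulus.
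\end{proof}

\section{Main results}\label{sec:results}

We begin with existence, which for $p=1$ answers the first question in~\cite[Sect.~5]{PS}.

\begin{prop}\label{prop:existence}
For all $N\ge2$ and $1\le q\le p<\infty$, the functional $\J_\Omega$ has a minimizer. If $\Omega$ ranges among the open sets lying between two fixed balls, the minimizers with circumradius $1$ stay in a compact subset of $\K_N$.
\end{prop}

\begin{proof}
If $K$ has circumradius $1$, then $H_K(\xi)\ge|\xi\cdot e|$ for some unit vector $e$. The Poincar\'e inequality on lines parallel to $e$ gives $\lambda^K(\Omega)\ge k$. If $\J_\Omega[K]$ does not exceed the value at the Euclidean ball, it follows that $|K^\circ|\le C$. As $K^\circ$ is convex and contains the unit ball, its diameter is bounded. So these bodies $K$ lie between two fixed balls, and we conclude by Blaschke's selection theorem and continuity.
\end{proof}

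\subsection{Optimal anisotropies in the plane}

Here $N=2$ and $p>1$. We say that open sets $\Omega_n\subset\Omega$ \emph{exhaust} $\Omega$ if each compact subset of $\Omega$ lies in $\Omega_n$ for large $n$. The next proposition is the core of the paper. It says that $\J$ is arbitrarily concave along perturbations with small support, uniformly in the anisotropy.

\begin{prop}\label{prop:unstable}
Let $\Omega_n$ exhaust $\Omega$, and let $K_n$ be smooth and converge to $K\in\K_2$. Let $g_n$ be smooth, even, $0$-homogeneous functions with $\|g_n\|_\infty=1$, whose supports on $\Sph^1$ shrink to a pair of opposite points. For small $t$, let $K_{n,t}$ have support function $(1+tg_n)H_{K_n}$. Then there are no numbers $C_0$ and $b_n$ such that, for every $n$, the function
\begin{equation}\label{eq:locmin}
t\longmapsto\log\J_{\Omega_n}[K_{n,t}]+b_nt+C_0t^2
\end{equation}
has a local minimum at $t=0$.
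\end{prop}

\begin{proof}
Suppose that such numbers exist. Constants below do not depend on $n$.

\emph{Step 1: localization.} Let $u_n$ be a ground state for $K_n$ and $\Omega_n$. Testing with functions in $C_c^\infty(\Omega)$ shows that $\lambda^{K_n}(\Omega_n)\to\lambda^K(\Omega)$. So a subsequence of $u_n$ converges, weakly in $W^{1,p}_0(\Omega)$ and locally uniformly in $\Omega$, to a ground state $u_\infty$ for $K$ and $\Omega$. In the parametrization of $\partial K_n^\circ$, the function $g_n$ is supported in an interval $I_n$ and in the opposite one. Here $|I_n|\to0$, and the arc $y(I_n)$ converges to a point $y_0\in\partial K^\circ$.

Apply Lemma~\ref{lem:contact}(2) to $u_\infty$ and $y_0$. The function $v_\infty:=u_\infty-c_0\,x\cdot y_0$ attains its maximum $m$ on a compact subset of a line, contained in $\Omega\cap\{u_\infty>0\}$. This set has a neighborhood $U\Subset\Omega\cap\{u_\infty>0\}$ which is a finite union of disjoint open rectangles. Choose a compact set $U'\subset U$ and $\eta>0$ with $v_\infty\le m-6\eta$ on $U\setminus U'$. There is $\eta'\in(0,c_0/2)$ such that, for large $n$,
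\begin{equation}\label{eq:close}
|u_n-c\,x\cdot y(\vartheta)-v_\infty|<\eta/2\quad\text{on $U$, whenever $|c-c_0|\le\eta'$ and $\vartheta\in I_n$.}
\end{equation}
From now on we drop the index $n$ and work in $U$. We let $\gamma=\gamma_\vartheta$ be an isocline with $\vartheta\in I$.

Fix smooth non-decreasing functions $\Phi$ and $\Psi$ that pass from $0$ to $1$ on $[m-5\eta,m-4\eta]$ and on $[m-2\eta,m-\eta]$, respectively. By~\eqref{eq:close}, along $\gamma$ the functions $\Phi(u-c_0s)$ and $\Psi(u-cs)$ vanish outside $U'$, and the first equals $1$ on the support of the second. When applying Lemma~\ref{lem:bound} to expressions containing them, we tacitly insert a fixed cutoff in $x$ equal to $1$ on $U'$.

\emph{Step 2: an upper bound.} Let $0\le\alpha\in C_c^\infty(0,\infty)$, and set $\mathcal A(\rho):=(p-1)\int_0^\rho r^{p-1}\alpha(r)\de r$. Along $\gamma$ we have $\alpha(\rho)\de P=\mathrm d\mathcal A(\rho)+\alpha(\rho)f(u)\rho\de s$. Integrating by parts, with $\Phi$ and $\Phi'$ evaluated at $u-c_0s$, we get
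\begin{equation}\label{eq:upper}
\int_\gamma\Phi\,\alpha(\rho)\de P=\int_\gamma\big[\Phi\,\alpha(\rho)f(u)\rho-\Phi'\,\mathcal A(\rho)(\rho-c_0)\big]\de s\le C .
\end{equation}
The inequality is Lemma~\ref{lem:bound}, which applies because the bracket vanishes for small $\rho$ and is affine for large $\rho$.

\emph{Step 3: a lower bound.} Let $|c-c_0|\le\eta'$ and $v:=u-c\,x\cdot y(\vartheta)$. For a regular value $t\in(m-2\eta,m-\eta)$, the set $\{v=t\}$ is a non-empty finite union of closed curves. Their interiors lie in $U$, since $U$ is a disjoint union of rectangles. As $f\ge0$, comparison of $u$ with an affine function gives $v\ge t$ inside each curve. By (U1) and~\eqref{eq:count}, applied to $v/c$,
\[
\int_\gamma(\rho-c)_+\Psi'(v)\de s\ge\int\Psi'(t)\de t=1 .
\]
Choose $P_1$ such that $P\ge P_1$ implies $\rho\ge2c_0$. Let $\omega$ be smooth and non-increasing, passing from $1$ to $0$ on $[P_1,P_1+1]$. Since $\mathrm dP\ge0$ along $\gamma$,
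\[
\int_\gamma(1-\omega(P))(\rho-c)_+\Psi'(v)\de s=\int_\gamma(1-\omega(P))\de\Psi(v)=\int_\gamma\Psi(v)\,\omega'(P)\de P\le0 .
\]
Thus the lower bound survives if large gradients are cut off. Let $\psi$ be a smooth probability density supported in $[c_0-\eta',c_0+\eta']$, and define
\[
\beta(s,u,\rho):=\omega(P)\int\psi(c)\,(\rho-c)_+\Psi'(u-cs)\de c .
\]
This is a smooth function, which vanishes unless $c_0/2\le\rho\le\rho_1$ for a fixed $\rho_1$. We have shown that
\begin{equation}\label{eq:lower}
\int_{\gamma_\vartheta}\beta\de s\ge1\qquad\text{for a.e.\ }\vartheta\in I.
\end{equation}

\emph{Step 4: the variation of $u$.} Regard $\chi:=\rho^{1-p}\beta$ as a function of $(s,u,P)$. Let $w:=g(\theta)\chi$ at the points of $U$ where $\nabla u\ne0$ and $\theta\in I$, and $w:=0$ elsewhere. Then $w\in C_c^\infty(U\cap\{\nabla u\ne0\})$, and it is supported in
\[
S:=\{x\in U:\ \theta\in I,\ c_0/2\le\rho\le\rho_1,\ \Phi(u-c_0s)=1\}.
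\]
On $S$, the function $\chi$ and its partial derivatives are bounded. By~\eqref{eq:upper} and~\eqref{eq:coarea},
\begin{equation}\label{eq:jbound}
\int_Sb(\theta)\,j\de x\le C\int_Ib\de\vartheta\qquad\text{for all }b\ge0 .
\end{equation}
Set
\[
L:=\int_I(g')^2\de\vartheta,\qquad D:=\int\rho^{p-2}Q(w)\de x,\qquad M:=\int\rho^{p-1}g'(\theta)\,Tw\de x .
\]
Since $|g|$ reaches $1$ in $I$ and vanishes at its ends, $L\ge4/|I|\to\infty$.

By~\eqref{eq:us} and~\eqref{eq:j}, $Q(w)\le C\big((g')^2+1+\kappa\big)j+C$ on $S$. Hence~\eqref{eq:jbound} and~\eqref{eq:kappa} give
\begin{equation}\label{eq:D}
D\le CL .
\end{equation}
Next, $Tw=(g'\chi+g\sigma\,\partial_s\chi)T\theta+g\,\partial_P\chi\,TP$. By~\eqref{eq:coarea},
\[
M=-\int_I(g')^2\int_{\gamma_\vartheta}\beta\de s\de\vartheta-\int_Igg'\int_{\gamma_\vartheta}\sigma\,\partial_s\beta\de s\de\vartheta+\int_Sgg'\rho^{p-1}\partial_P\chi\,TP\de x .
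\]
The first term is at most $-L$, by~\eqref{eq:lower}. The second is at most $C\int_I|g'|\le C\sqrt L$, by Lemma~\ref{lem:bound}. On $S$ we have $|TP|\le C\sqrt j$ by~\eqref{eq:CR} and~\eqref{eq:j}, so the third is at most $C\sqrt L$ by the Cauchy--Schwarz inequality and~\eqref{eq:jbound}. Therefore
\begin{equation}\label{eq:M}
|M|\ge L-C\sqrt L .
\end{equation}

\emph{Step 5: the second variation.} Let $E(t,\tau):=\int H_{K_{n,t}}(\nabla u+\tau\nabla w)^p$ and
\[
\mathcal G(t,\tau):=\log E(t,\tau)-\log\|u+\tau w\|_q^p+\tfrac p2\log|K_{n,t}^\circ|+b_nt+C_0t^2 .
\]
This function is smooth near the origin. It lies above~\eqref{eq:locmin} and agrees with it at the origin, so it has a local minimum there. Thus $\mathcal G_{t\tau}^2\le\mathcal G_{tt}\,\mathcal G_{\tau\tau}$, all derivatives being taken at the origin.

From $|g|\le1$ and $|K_{n,t}^\circ|=\frac12\int(1+tg)^{-2}\de\vartheta$ we get $|E_t|\le C$ and $\mathcal G_{tt}\le C$. Since $\mathcal G_\tau=0$ and $\|u+\tau w\|_q^p$ is convex in $\tau$, we have $\mathcal G_{\tau\tau}\le E_{\tau\tau}/E=pD/\lambda$. Finally,
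\[
E_\tau=p\int\rho^{p-1}Xw,\qquad E_{t\tau}=p^2\int\rho^{p-1}g\,Xw+pM,\qquad \int\rho^{p-1}|Xw|\le\Big(\frac{\lambda D}{p-1}\Big)^{1/2}.
\]
As $\mathcal G_{t\tau}=E_{t\tau}/\lambda-E_tE_\tau/\lambda^2$, it follows that $|M|\le C\sqrt D$. With~\eqref{eq:D} and~\eqref{eq:M} this gives $L\le C\sqrt L$, which contradicts $L\to\infty$.
\end{proof}

\begin{thm}\label{thm:polygon}
Let $1<p<\infty$ and $1\le q\le p$. For every bounded open set $\Omega\subset\R^2$, every minimizer of $\J_\Omega$ is a polygon. Moreover, there is a number $n(p,q)$ such that, whenever $\Omega$ is convex, every minimizer has at most $n(p,q)$ sides.
\end{thm}

\begin{proof}
We claim that if $\Omega_n$ exhaust $\Omega$ and $\hat K_n$ minimizes $\J_{\Omega_n}$, then the (possibly infinite) cardinality of $\spt S_{\hat K_n}$ cannot tend to infinity.

The claim gives the first assertion on taking constant sequences. For the second, suppose that there are convex sets $\Omega_n$ with minimizers having more and more sides. An invertible linear map sends the minimizers for a domain to the minimizers for its image. By the theorems of John and Blaschke we may thus assume that $\Omega_n$ converges to a bounded open convex set $\Omega\ni0$. After dilations with ratios tending to $1$, the sets $\Omega_n$ exhaust $\Omega$, against the claim.

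Suppose that the claim fails. By Proposition~\ref{prop:existence} we may assume that $\hat K_n$ has circumradius $1$ and converges in $\K_2$. Along a subsequence there are open arcs, shrinking to a point, each containing three points of $\spt S_{\hat K_n}$.

Fix $n$, and let $h$ be the support function of $\hat K_n$. Let $S_1,S_2,S_3$ be the restrictions of $S_{\hat K_n}$ to disjoint small neighborhoods of the three points. Choose $a_i\in[-\frac12,\frac12]$, not all zero, such that $\sum a_iS_i$ is orthogonal to $\cos$ and $\sin$. Then $\phi''+\phi=\sum a_iS_i$ has a non-zero solution supported in the arc. Extend it $\pi$-periodically. For $|t|\le1$, the function $h+t\phi$ is the support function of a body in $\K_2$.

Let $h^\eps,\phi^\eps$ be mollifications in the angle. Then $h^\eps+\eps+t\phi^\eps$ is the support function of a smooth body $K^\eps_t$. As $\eps\to0$, the function
\[
t\longmapsto\log\J_{\Omega_n}[K^\eps_t]+\|\phi\|_\infty^2t^2
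\]
converges uniformly on $[-1,1]$ to a continuous function whose only minimum point is $0$. So it has a minimum point $t_\eps\to0$. Take $\eps<1/n$ so small that $|t_\eps|<1$, that $K_n:=K^\eps_{t_\eps}$ is within distance $1/n$ of $\hat K_n$, and that $\|\phi^\eps\|_\infty\ge\frac12\|\phi\|_\infty$. Let $g_n$ be $\phi^\eps/H_{K_n}$ divided by its supremum norm, which is at least $\frac14\|\phi\|_\infty$. Then~\eqref{eq:locmin} has a local minimum at $0$ for $C_0=16$ and a suitable $b_n$. This contradicts Proposition~\ref{prop:unstable}.
\end{proof}

\subsection{Vanishing of the curvature in every dimension}

Let now $N\ge2$ and $p\ge1$, and let $K$ minimize $\J_\Omega$. If $p>1$, fix a ground state $u$. If $p=1$, fix a set $E$ attaining $h_K(\Omega)$, let $u=\mathbf 1_E/|E|$, and read integrals of $\nabla u$ in the $BV$ sense. Define two even measures on $\Sph^{N-1}$ by
\[
\int\phi\de\mu:=\frac1\lambda\int H(\nabla u)^{p-1}\phi(\nabla u),\qquad \mu^\circ:=\frac{H^{-N-1}}{N|K^\circ|}\,\calH^{N-1},
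\]
where $\phi$ is continuous, even and $1$-homogeneous. Note that $\int H\de\mu=\int H\de\mu^\circ=1$. For $K'$ close to $K$ and $\phi=H_{K'}-H$, Taylor's formula gives
\begin{equation}\label{eq:first}
0\le\mathcal R(K'):=\log\frac{|{K'}^\circ|^{p/N}\int H_{K'}(\nabla u)^p}{\J_\Omega[K]}\le p\int\phi\de(\mu-\mu^\circ)+C\int\phi^2\de(\mu+\mu^\circ).
\end{equation}

\begin{thm}\label{thm:flat}
Let $\Omega\subset\R^N$ be bounded and open, let $1\le q\le p<\infty$, and let $K$ minimize $\J_\Omega$. Then, for a.e.\ $y\in\Sph^{N-1}$, the Alexandrov Hessian $D^2H_K(y)$ is degenerate on the hyperplane orthogonal to $y$. Equivalently, the Gauss curvature of $\partial K$ vanishes $\calH^{N-1}$-almost everywhere.
\end{thm}

\begin{proof}
Both statements say that the affine surface area of $K$ is zero, by the equality of its expressions as an integral over $\Sph^{N-1}$ and over $\partial K$, see~\cite{Hug}. Suppose that the first one fails. If $p=1$, let $\varphi$ denote the support function of the set of density points of $E$. By the theorems of Alexandrov, Lebesgue and Fubini, we can choose $y\in\Sph^{N-1}$ such that:
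\begin{itemize}
\item $D^2H(y)$ exists and is positive definite on the hyperplane orthogonal to $y$;
\item $|\mu-\mu^\circ-m\calH^{N-1}|(B_r(y)\cap\Sph^{N-1})=o(r^{N-1})$ for some $m\in\R$;
\item $\varphi$ is twice differentiable at $cy$ for a.e.\ $c>0$.
\end{itemize}
We may assume $H(y)=1$. Let $z=\nabla H(y)$, and denote by $\xi'$ the component of $\xi$ orthogonal to $y$. By the first property and convexity,
\begin{equation}\label{eq:balls}
k|\xi-y|^2\le H(\xi)-z\cdot\xi\le C|\xi-y|^2\qquad\text{for }\xi\in\Sph^{N-1}.
\end{equation}
In other words, $K$ lies between two balls that are tangent to it at $z$.

\emph{Step 1: creating a facet costs little.} As in~\cite{RSW}, consider for small $\delta>0$
\[
K^+:=\operatorname{conv}\big(K\cup\{\pm(z+\delta^2y)\}\big),\qquad K^-:=K\cap\{|x\cdot y|\le1-\delta^2\}.
\]
By~\eqref{eq:balls}, on the sphere the functions $\phi^\pm:=H_{K^\pm}-H$ are $O(\delta^2)$ and vanish at distance more than $C\delta$ from $\pm y$. Moreover $\phi^-\le0\le\phi^+$ and $\int\phi^+\de\calH^{N-1}\ge k\delta^{N+1}$. By~\eqref{eq:first},
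\[
0\le\mathcal R(K^\pm)\le pm\int\phi^\pm\de\calH^{N-1}+o(\delta^{N+1}).
\]
The upper sign gives $m\ge0$, and the lower sign then gives
\begin{equation}\label{eq:cheap}
\mathcal R(K^-)=o(\delta^{N+1}).
\end{equation}
The body $K^-$ contains an $(N-1)$-dimensional ball of radius $k\delta$, orthogonal to $y$ and centered at $z-\delta^2y$. Thus
\begin{equation}\label{eq:kink}
H_{K^-}(\xi)\ge(z-\delta^2y)\cdot\xi+k\delta|\xi'|,\qquad\text{with equality at }\xi=y .
\end{equation}

We shall construct, for a.e.\ small $\eps>0$, a function $0\le w\le u$ with $\int w\to0$ as $\eps\to0$ and
\begin{equation}\label{eq:gain}
\int w\ge k\eps^{\frac{N+1}2},\qquad \int H_{K^-}(\nabla u)^p-\int H_{K^-}(\nabla u-\nabla w)^p\ge\frac{k\delta}{\sqrt\eps}\int w .
\end{equation}
This will finish the proof. Indeed $\|u-w\|_q^p\ge1-C\int w$, so testing $\lambda^{K^-}(\Omega)$ with $u-w$ and using~\eqref{eq:cheap} gives
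\[
\log\frac{\J_\Omega[K^-]}{\J_\Omega[K]}\le o(\delta^{N+1})-\Big(\frac{k\delta}{\sqrt\eps}-C\Big)\int w .
\]
If $\delta$ is a large fixed multiple of $\sqrt\eps$, the right-hand side is negative for small $\eps$, a contradiction.

\emph{Step 2: proof of~\eqref{eq:gain} for $p>1$.} We use the notation of Lemma~\ref{lem:contact}. There are a constant $L$ and a set $\mathcal C\subset(c_1/2,c_1)$ of positive measure such that, for $c\in\mathcal C$ and $x_c:=-\nabla\varphi(cy)$,
\[
\varphi(cy+\xi)\le\varphi(cy)-x_c\cdot\xi+L|\xi|^2\qquad\text{for all }\xi\in\R^N.
\]
Optimizing in $\xi$ gives $\bar u\le\ell_c-|x-x_c|^2/(4L)$. So $x_c$ is the contact point of slope $c$, and the function $w_{c,t}:=(u-\ell_c+t)_+$ on $\Omega$ vanishes outside the ball of center $x_c$ and radius $2\sqrt{Lt}$. For small $t$ it belongs to $W^{1,p}_0(\Omega)$ and is at most $u$.

Let $V(t):=\int w_{c,t}>0$ and $a(t):=|\{w_{c,t}>0\}|$. Then $V'=a$ almost everywhere and $V\le ta$. The convex function $H^p$ has a positive definite Hessian at $cy$, hence
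\[
H(cy+\xi)^p-c^p-pc^{p-1}z\cdot\xi\ge k\min\{|\xi|,|\xi|^2\}.
\]
Since $\int\nabla w_{c,t}=0$, inequality~\eqref{eq:sub} yields $\int\min\{|\nabla w_{c,t}|,|\nabla w_{c,t}|^2\}\le CV$. Therefore $\int|\nabla w_{c,t}|\le C\sqrt{aV}$, and Sobolev's inequality gives $V\le Ca^{1/N}\sqrt{aV}$. That is, $V'\ge kV^{N/(N+2)}$, and so $V(\eps)\ge k\eps^{(N+2)/2}$.

By Lemma~\ref{lem:contact}(1), we can select at least $k/\sqrt\eps$ values $c\in\mathcal C$ for which the functions $w_{c,\eps}$ have disjoint supports. Their sum $w$ satisfies the first inequality in~\eqref{eq:gain}. On $\{w_{c,\eps}>0\}$ we have $\nabla u-\nabla w=cy$. By~\eqref{eq:kink} and the convexity of the $p$-th power, the difference of energies in~\eqref{eq:gain} is at least $k\delta\int|(\nabla w)'|$, as the linear terms integrate to zero. The Poincar\'e inequality on lines orthogonal to $y$ gives $\int w\le C\sqrt\eps\int|(\nabla w)'|$, and~\eqref{eq:gain} follows.

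\emph{Step 3: proof of~\eqref{eq:gain} for $p=1$.} By homogeneity $\varphi$ is twice differentiable at $y$. As above, the cap $E_t:=E\cap\{x\cdot y>\varphi(y)-t\}$ lies, up to a null set, in a ball of radius $C\sqrt t$. Let $V(t):=|E_t|>0$, let $a=V'$ be the area of its base, and let $\Sigma_t$ be the part of $\partial^*E$ in the same half-space. For a.e.\ $t$ we have $\int_{\Sigma_t}\nu_E=a(t)y$. Comparing $E$ with $E\setminus E_t$ gives $\int_{\Sigma_t}(H(\nu_E)-z\cdot\nu_E)\le\lambda V$. By~\eqref{eq:balls},
\[
2\big(\calH^{N-1}(\Sigma_t)-a(t)\big)=\int_{\Sigma_t}|\nu_E-y|^2\le CV(t).
\]
For a.e.\ $\tau<t$ we have $a(\tau)\le\calH^{N-1}(\Sigma_t)$, so $V(t)\le t\calH^{N-1}(\Sigma_t)$. Hence $\calH^{N-1}(\Sigma_t)\le2a(t)$ for small $t$. The isoperimetric inequality in the slices orthogonal to $y$ now gives
\[
V\le Ca^{\frac1{N-1}}\int_{\Sigma_t}|\nu_E'|\le Ca^{\frac1{N-1}}\sqrt{aV}.
\]
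Thus $V'\ge kV^{(N-1)/(N+1)}$ and $V(\eps)\ge k\eps^{(N+1)/2}$. By~\eqref{eq:kink}, removing $E_\eps$ lowers $\per_{K^-}$ by at least $k\delta\int_{\Sigma_\eps}|\nu_E'|\ge k\delta V(\eps)/\sqrt\eps$. So $w=\mathbf 1_{E_\eps}/|E|$ satisfies~\eqref{eq:gain}.
\end{proof}

\subsection{The Cheeger constant in the plane}

For $N=2$, Theorem~\ref{thm:flat} says that $S_K$ is a singular measure. We now exclude a Cantor part when $p=1$.

\begin{thm}\label{thm:cheeger}
Let $\Omega\subset\R^2$ be bounded and open, and let $K$ minimize $h_K(\Omega)|K^\circ|^{1/2}$. Then $S_K$ is purely atomic. That is, up to a set of zero length, $\partial K$ is a union of at most countably many segments.
\end{thm}

\begin{proof}
The indecomposable components~\cite{ACMM} of a Cheeger set are Cheeger sets, so we may take $E$ indecomposable. Let $W$ be the closed convex hull of its density points. We first show that $S_K\le\lambda S_W$.

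By symmetry of $K$, we have $H(\nu)=\frac14\int|\nu\cdot\xi^\perp|\de S_K(\xi)$. Slicing then gives, for every bounded set $E'$ of finite perimeter,
\[
\per_K(E')=\frac12\iint n_{E'}(\xi,s)\de s\de S_K(\xi),
\]
where $n_{E'}(\xi,s)$ is the number of intervals that make up $E'\cap\{x\cdot\xi=s\}$. By indecomposability, for each $\xi$ we have $n_E\ge1$ on a.e.\ line that meets the interior of $W$. Intersecting with a convex set does not increase $n_E$. Given a continuous $\psi\ge0$ on $\Sph^1$, let $W_t$ be the set of points $x$ with $x\cdot\xi\le H_W(\xi)-t\psi(\xi)$ for all $\xi\in\Sph^1$. For small $t>0$,
\[
t\int\psi\de S_K\le\per_K(E)-\per_K(E\cap W_t)\le\lambda|W\setminus W_t|=\lambda t\int\psi\de S_W+o(t).
\]
The last step is Alexandrov's variational lemma~\cite[Lemma~7.5.3]{Sch}. Hence $S_K\le\lambda S_W$.

By~\cite[Cor.~1]{ACMM}, $E$ is enclosed by a rectifiable Jordan curve contained in $\partial^*E$ up to a null set. This curve has convex hull $W$, so it contains the extreme points of $W$. The normals of $E$ and $W$ agree on $\partial^*E\cap\partial W$, and the non-extreme points of $\partial W$ contribute only atoms to $S_W$. Consequently, the non-atomic part of $S_K$ is at most $C\mu$.

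Let $\Lambda(\alpha):=\int|\sin(\alpha-\alpha')|\de(\mu-\mu^\circ)(\alpha')$. Applying~\eqref{eq:first} to the sum of $K$ and a short segment gives $\Lambda\ge0$. On the other hand $\int\Lambda\de S_K=4\int H\de(\mu-\mu^\circ)=0$, so $\Lambda$ vanishes on $\spt S_K$. Moreover $\Lambda''+\Lambda=4(\mu-\mu^\circ)$. Let $Z$ be the set of points of $\spt S_K$ that are not atoms of $\mu$. At these points $\Lambda$ is differentiable, and $\Lambda'=0$. Thus, for $\alpha_1<\alpha_2$ in $Z$,
\[
\mu([\alpha_1,\alpha_2])=\mu^\circ([\alpha_1,\alpha_2])+\frac14\int_{\alpha_1}^{\alpha_2}\Lambda\le C(\alpha_2-\alpha_1).
\]
So the restriction of $\mu$ to $Z$ is absolutely continuous. The non-atomic part of $S_K$ is concentrated on $Z$, hence it is absolutely continuous too. By Theorem~\ref{thm:flat} it is zero.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{$\Omega$ is a parallelogram}
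By convex symmetrization~\cite{AFTL}, $\lambda^K(\Omega)|K|^{-p/2}$ is smallest when $K$ is homothetic to $\Omega$. By Mahler's inequality~\cite{Mah}, the same choice minimizes $|K||K^\circ|$. As observed in~\cite{PS} for $p=1$, the parallelogram is then optimal for itself. So four sides occur for all $p$ and $q$.

\subsection{$\Omega$ is a disk}
Let $\Omega$ be the unit disk and $q=p>1$. By Theorem~\ref{thm:polygon}, a minimizer $K$ is a polygon, say with $n_p$ sides. In particular the rotational symmetry is broken for every finite $p$.

Normalize $K$ to have circumradius $1$. The Poincar\'e inequality on chords gives $\lambda^K(\Omega)\ge1$. The polygon $K^\circ$ has $n_p$ sides and contains the unit disk, so $|K^\circ|\ge n_p\tan(\pi/n_p)\ge\pi\big(1+\pi^2/(3n_p^2)\big)$. Comparing with the Euclidean norm and the test function $1-|x|$, we get
\[
\Big(1+\frac{\pi^2}{3n_p^2}\Big)^{p/2}\le\frac{(p+1)(p+2)}2 .
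\]
Hence $n_p\ge k\sqrt{p/\log p}$ for $p\ge2$. So optimal polygons with arbitrarily many sides occur, and the bound in Theorem~\ref{thm:polygon} must depend on $p$.

\section{Final remarks and open questions}

The restriction $p<\infty$ is necessary. For $p=\infty$ the functional becomes $|K^\circ|^{1/N}/r$, where $r$ is the largest number such that a translate of $rK$ fits in $\overline\Omega$. If $\overline\Omega\in\K_N$, then $rK\subset\overline\Omega$, and so $K=\overline\Omega$ is a minimizer. Every symmetric convex body is therefore optimal for some domain.

Our arguments leave the following questions open.
\begin{itemize}
\item The bound $n(p,q)$ comes from compactness and is not explicit. What is its growth in $p$? Does a bound independent of $\Omega$ hold without convexity?
\item Can a minimizer for the Cheeger constant have infinitely many sides? Proposition~\ref{prop:unstable} uses $p>1$, and Theorem~\ref{thm:cheeger} does not exclude this.
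\item In dimension $N\ge3$, Theorem~\ref{thm:flat} does not imply that minimizers are polytopes. Are they polytopes at least for $N=3$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AFTL} A.~Alvino, V.~Ferone, G.~Trombetti, P.-L.~Lions, \emph{Convex symmetrization and applications}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 14 (1997), 275--293.

\bibitem{ACMM} L.~Ambrosio, V.~Caselles, S.~Masnou, J.-M.~Morel, \emph{Connected components of sets of finite perimeter and applications to image processing}, J. Eur. Math. Soc. 3 (2001), 39--92.

\bibitem{BF} G.~Buttazzo, R.~Fernandes Horta, \emph{On the relations between fundamental frequency and torsional rigidity in the case of anisotropic energies}, arXiv:2603.09851.

\bibitem{EG} L.~C.~Evans, R.~F.~Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{FM} R.~Fernandes Horta, M.~Montenegro, \emph{Sharp isoanisotropic estimates for fundamental frequencies of membranes and connections with shapes}, arXiv:2406.18683.

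\bibitem{Giu} E.~Giusti, \emph{Direct Methods in the Calculus of Variations}, World Scientific, 2003.

\bibitem{HFM} J.~Haddad, R.~Fernandes Horta, M.~Montenegro, \emph{Sharp estimates for fundamental frequencies of elliptic operators generated by asymmetric seminorms in low dimensions}, arXiv:2501.12939.

\bibitem{HHL} E.~M.~Harrell, A.~Henrot, J.~Lamboley, \emph{On the local minimizers of the Mahler volume}, J. Convex Anal. 22 (2015), 809--825.

\bibitem{HKM} J.~Heinonen, T.~Kilpel\"ainen, O.~Martio, \emph{Nonlinear Potential Theory of Degenerate Elliptic Equations}, Oxford Univ. Press, 1993.

\bibitem{Hug} D.~Hug, \emph{Contributions to affine surface area}, Manuscripta Math. 91 (1996), 283--301.

\bibitem{LP} T.~Lachand-Robert, M.~A.~Peletier, \emph{An example of non-convex minimization and an application to Newton's problem of the body of least resistance}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 18 (2001), 179--198.

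\bibitem{LN} J.~Lamboley, A.~Novruzi, \emph{Polygons as optimal shapes with convexity constraint}, SIAM J. Control Optim. 48 (2009), 3003--3025.

\bibitem{LNP} J.~Lamboley, A.~Novruzi, M.~Pierre, \emph{Regularity and singularities of optimal convex shapes in the plane}, Arch. Ration. Mech. Anal. 205 (2012), 311--343.

\bibitem{Mah} K.~Mahler, \emph{Ein Minimalproblem f\"ur konvexe Polygone}, Mathematica (Zutphen) B 7 (1939), 118--127.

\bibitem{OAI} OpenAI, \emph{The symmetric Mahler conjecture and its equality cases}, preprint, 2026, github.com/openai/math.

\bibitem{PS} E.~Parini, G.~Saracco, \emph{Optimization of the anisotropic Cheeger constant with respect to the anisotropy}, Canad. Math. Bull. 66 (2023); arXiv:2206.07436.

\bibitem{RSW} S.~Reisner, C.~Sch\"utt, E.~M.~Werner, \emph{Mahler's conjecture and curvature}, Int. Math. Res. Not. (2012), 1--16.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge Univ. Press, 2014.

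\bibitem{Spe} R.~P.~Sperb, \emph{Maximum Principles and Their Applications}, Academic Press, 1981.

\bibitem{Tol} P.~Tolksdorf, \emph{Regularity for a more general class of quasilinear elliptic equations}, J. Differential Equations 51 (1984), 126--150.

\end{thebibliography}
\end{document}
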